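\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtree}{\mathcal{D}}
\newcommand{\trees}{\mathcal{T}}
\newcommand{\seq}{\boldsymbol{\phi}}

\title{DESPOT: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large partially observable Markov decision processes (POMDPs) are often solved
online, by planning for a random sample of possible futures. The main theorem
of Ye, Somani, Hsu, and Lee on the Determinized Sparse Partially Observable
Tree (DESPOT) justifies this practice: a policy tree that maximizes sampled
value minus a size penalty is nearly as good as any small policy. We give a
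short, self-contained proof of this theorem. The published proof counts the
trees of each size, assigns a confidence level to each size, and invokes two
concentration inequalities. The proof here applies Markov's inequality once, to
a sum whose mean is bounded by a one-line recursion. It recovers the theorem
with its original constants and for all parameter values. It also gives a
slightly better bound, and shows that the logarithm in the penalty need not
involve the number of scenarios or the height of the tree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that must act without seeing the state of its environment is commonly
modeled by a partially observable Markov decision process (POMDP)
\citep{SmaSon73}. Exact planning in this model is intractable
\citep{PapTsi87}, so practical planners rely on sampling. DESPOT
\citep{SomYe13,YeSom17} draws $K$ random \emph{scenarios} and searches only the
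histories that occur under them, up to a depth $D$.

The difficulty with this approach is that the same scenarios serve both to
choose a policy and to evaluate it. A large policy may fit the sample and fail
elsewhere. \citet[Theorem~3.2]{YeSom17} show that a penalty proportional to
policy size is enough to prevent this. With high probability, the maximizer of
the penalized objective competes with any given policy $\pi$, up to an error
governed by the size of~$\pi$.

This paper gives a simpler proof of that theorem and of the uniform estimation
bound on which it rests. The starting point is that a linear size penalty, once
exponentiated, gives each policy tree $\sigma$ a weight $C^{-|\sigma|}$ that
factors over its subtrees. The total weight of all trees therefore satisfies a
recursion in the height, and the recursion shows at once that the total is at
most~$2$. We never need to know how many trees have a given size. We attach to
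each tree a nonnegative random variable of mean at most~$1$, form the weighted
sum, and add one term for the competitor~$\pi$. Markov's inequality for this sum
supplies every probabilistic estimate that the theorem needs.

Section~\ref{sec:background} fixes notation and describes the earlier proof and
the sources of our tools. Section~\ref{sec:despot} defines DESPOT policies and
states the results, with the original theorems as Corollary~\ref{cor:original}.
Section~\ref{sec:discussion} compares the two proofs, and
Section~\ref{sec:conclusions} concludes. Complete proofs are in
Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

We first recall the model and then turn to earlier work.

\subsection{Online POMDP Planning}
\label{sec:pomdp}

Consider a POMDP with states $S$, a finite action set $A$, a finite observation
set $Z$, and a discount factor $\gamma\in[0,1)$. Taking action $a$ in state $s$
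earns a reward $R(s,a)$ and produces a new state and an observation with
probability $p(s',z\mid s,a)$. As in the work of \citet{YeSom17}, rewards lie in
$[0,R_{\max}]$, with $R_{\max}>0$. Every total discounted reward thus lies in
$[0,M]$, where
\[
  M=\frac{R_{\max}}{1-\gamma}.
\]
An online planner works from one belief $b_0$, the distribution of the current
state. We fix $b_0$ and omit it from the notation. A \emph{policy} $\pi$ assigns
an action to each history $(a_1,z_1,\dots,a_t,z_t)$. This includes policies
defined on beliefs, since $b_0$ and the history determine the belief. The
\emph{value} $V_\pi$ is the expected total discounted reward of $\pi$ from
$b_0$.

A \emph{policy tree} is a rooted tree in which each internal node carries an
action, and the edges to its children carry distinct observations. We identify
a node with the history that leads to it. At a history that is an internal
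node, the tree prescribes that node's action. At all other histories it follows
a \emph{default policy}, which is fixed in advance. The \emph{size} $|\sigma|$
of a policy tree $\sigma$ is its number of internal nodes. Every policy can be
written as a policy tree, possibly of infinite size.

Call a policy tree \emph{complete} if each internal node has all $|Z|$ children.
Any policy tree can be completed by adding leaves, and this does not change its
behavior, size, or height. We write $\trees_d$ for the finite set of complete
policy trees of height at most $d$.

\subsection{Related Work}
\label{sec:related}

\citet{KeaMan99} and \citet{NgJor00} evaluate many policies on a common random
sample and bound the error by the complexity of the whole policy class.
\citet{WanWon12} give a bound that depends instead on the size of the computed
policy. The DESPOT analysis follows their approach and makes the size penalty
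part of the objective. Later work extends the guarantee to importance sampling
\citep{LuoBai19}, and extends the algorithm to large observation spaces
\citep{GarHsu19} and to parallel hardware \citep{CaiLuo21,JinTan26}.

The closest earlier work is the proof given by \citet{SomYe13} and
\citet{YeSom17}, and we know of no simpler one in the literature. It bounds the
number $N_i$ of policy trees of size $i$ through Cayley's formula, and allows
each such tree a failure probability $\tau/(2i^2N_i)$. It applies a relative
deviation inequality of \citet{Hau92} to each tree and sums the failure
probabilities using $\sum_i i^{-2}<2$. It then solves for the deviations and
makes them linear in $i$ through the bound $i\le KD$. Finally, it treats the
competitor with the inequality of \citet{Hoe63} and takes a second union bound.
We keep one step of this proof, the deterministic restriction of the competitor
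to the DESPOT.

The tools that replace the other steps are classical, and we claim none of them
as new. Lemma~\ref{lem:moment} is the convexity estimate behind the bounds of
\citet{Che52} and \citet{Hoe63}. Controlling overfitting with summable weights
is the idea of Occam bounds and complexity regularization
\citep{BluEhr87,BarCov91}. Applying Markov's inequality to a weighted sum of
exponentials is the usual first step in PAC-Bayesian proofs
\citep{Cat07,McA13}, and is an instance of averaging e-values \citep{VovWan21}.
The recursion in Lemma~\ref{lem:weight} is the standard generating-function
recursion for trees. Weighted sums over trees are computed in this way in
context-tree weighting \citep{WilSht95} and in decision-tree pruning
\citep{HelSch97}, and \citet{NguKpo18} analyze weighted subtrees by PAC-Bayesian
methods. Our contribution is to assemble these ideas into a short proof of the
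DESPOT theorem.

\section{Determinized Sparse Partially Observable Trees}
\label{sec:despot}

We use the definitions of \citet{YeSom17}. A \emph{scenario} is a sequence
$\seq=(s_0,\phi_1,\phi_2,\dots)$ of independent random variables, where $s_0$
has distribution $b_0$ and each $\phi_t$ is uniform on $[0,1]$. A simulator $g$
generates $(s_t,z_t)=g(s_{t-1},a_t,\phi_t)$ with the probabilities
$p(s_t,z_t\mid s_{t-1},a_t)$. A policy $\sigma$ and a scenario $\seq$ then
determine a total discounted reward $V_{\sigma,\seq}\in[0,M]$, whose mean is
$V_\sigma$. Given $K$ independent scenarios $\seq_1,\dots,\seq_K$, the
\emph{empirical value} of $\sigma$ is
\[
  \hat V_\sigma=\frac1K\sum_{k=1}^K V_{\sigma,\seq_k}.
\]

The \emph{DESPOT} $\dtree$ of height $D$ consists of the histories of length at
most $D$ that some action sequence generates under one of the $K$ scenarios. A
policy tree is \emph{derived from} $\dtree$ by starting at the root and, at each
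node reached, either stopping or keeping one action with its observation
branches in $\dtree$. Let $\Pi_\dtree$ be the set of these trees, and let
$\Pi_{b_0,D,K}$ be the union of $\Pi_\dtree$ over all possible samples.

Throughout, $K$ and $D$ are positive integers, $\alpha,\tau\in(0,1)$, and
\[
  h=\sqrt{\frac{2\ln(2/\tau)}{K}}.
\]
The \emph{competitor} $\pi$ is any policy that does not depend on the sample,
written as a policy tree of any height. If its size is infinite, the bounds
involving $|\pi|$ are vacuous.

The first result says that the sample neither greatly overrates any small
policy nor greatly underrates the competitor.

\begin{theorem}\label{th:estimate}
Let $C\ge e|A||Z|$. With probability at least $1-\tau$, every policy tree
$\sigma$ of height at most $D$ satisfies
\begin{equation}\label{eq:over}
  V_\sigma\ \ge\ (1-\alpha)\hat V_\sigma
     -M\,\frac{\ln(4/\tau)+|\sigma|\ln C}{\alpha K},
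\end{equation}
and at the same time the competitor satisfies
\begin{equation}\label{eq:under}
  \hat V_\pi\ \ge\ V_\pi-Mh.
\end{equation}
\end{theorem}

The second result follows from the first with no further use of probability.
It bounds the regret of a policy that maximizes the right-hand side of
\eqref{eq:over}.

\begin{theorem}\label{th:regret}
Let $C\ge e|A||Z|$, and let $\hat\pi$ maximize
\begin{equation}\label{eq:objective}
  J(\sigma)=(1-\alpha)\hat V_\sigma-M\,\frac{|\sigma|\ln C}{\alpha K}
\end{equation}
over $\sigma\in\Pi_\dtree$. With probability at least $1-\tau$,
\begin{equation}\label{eq:regret}
  V_{\hat\pi}\ \ge\ (1-\alpha)V_\pi
   -M\left(\frac{\ln(4/\tau)+|\pi|\ln C}{\alpha K}
           +(1-\alpha)\bigl(h+\gamma^D\bigr)\right).
\end{equation}
\end{theorem}

The choice $C=KD|A||Z|$ gives the original results. Part~(b) below is the main
theorem of \citet{YeSom17}.

\begin{corollary}[\citealp{YeSom17}, Theorems 3.1 and 3.2]\label{cor:original}
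Let $K$ and $D$ be any positive integers and let $\alpha,\tau\in(0,1)$.
\begin{itemize}
\item[(a)] With probability at least $1-\tau$, every $\sigma\in\Pi_{b_0,D,K}$
satisfies
\[
  V_\sigma\ \ge\ \frac{1-\alpha}{1+\alpha}\hat V_\sigma
   -\frac{M}{1+\alpha}\cdot
    \frac{\ln(4/\tau)+|\sigma|\ln(KD|A||Z|)}{\alpha K}.
\]
\item[(b)] Let $\hat\pi$ maximize
\[
  \frac{1-\alpha}{1+\alpha}\hat V_\sigma
   -\frac{M}{1+\alpha}\cdot\frac{|\sigma|\ln(KD|A||Z|)}{\alpha K}
\]
over $\sigma\in\Pi_\dtree$. For any competitor $\pi$, with probability at least
$1-\tau$,
\begin{multline*}
  V_{\hat\pi}\ \ge\ \frac{1-\alpha}{1+\alpha}V_\pi
   -\frac{M}{1+\alpha}\Biggl(
     \frac{\ln(8/\tau)+|\pi|\ln(KD|A||Z|)}{\alpha K}\\
     +(1-\alpha)\biggl(\sqrt{\frac{2\ln(2/\tau)}{K}}+\gamma^D\biggr)\Biggr).
\end{multline*}
\end{itemize}
\end{corollary}

Theorem~\ref{th:regret} also permits the lighter penalty given by $C=e|A||Z|$.
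With this choice, if $\gamma^D\le\alpha$ and
\[
  K\ \ge\ \frac{\ln(4/\tau)+|\pi|\ln(e|A||Z|)}{\alpha^2},
\]
then $h\le\sqrt2\,\alpha$, and \eqref{eq:regret} gives
$V_{\hat\pi}\ge V_\pi-5\alpha M$. At fixed accuracy and confidence, a number of
scenarios linear in $|\pi|$ therefore suffices, compared with
$O(|\pi|\ln(|\pi||A||Z|))$ in the original analysis.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs side by side. There are two sources
of savings. First, the trees are never sorted by size. The earlier proof derives
the penalty from a count and a schedule of confidence levels. We read the
weights directly from the penalty and only check that their sum is bounded.
Markov's inequality for the weighted sum then does the work of the union bounds.
The tree of size zero, and trees that differ only in their leaves, need no
separate treatment.

Second, we do not pass through tail inequalities. The desired bounds are linear
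in $V$ and $\hat V$, and so is the exponent in Lemma~\ref{lem:moment}. Taking a
logarithm thus gives them almost directly. A positive parameter in the exponent
yields \eqref{eq:over}, and a negative one yields \eqref{eq:under}.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Task & \citet{YeSom17} & This paper\\
\midrule
Overestimating one tree & Haussler's inequality (cited)
   & Lemma~\ref{lem:moment}\\
Underestimating the competitor & Hoeffding's inequality (cited)
   & the same lemma\\
Controlling the set of trees & a count via Cayley's formula (cited)
   & Lemma~\ref{lem:weight}\\
Allocating confidence by size & levels $\tau/(2i^2N_i)$ & not needed\\
Making the penalty linear & the bound $|\sigma|\le KD$ & not needed\\
Combining the estimates & two union bounds & Markov's inequality, once\\
Comparing with $\pi$ & restriction to $\dtree$ & the same step\\
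\bottomrule
\end{tabular}
\end{table}

The scope of the result is unchanged. The default policy must not depend on the
sampled scenarios, a restriction that \citet[Section~4.4]{YeSom17} also point
out. The theorem concerns the quality of the maximizer $\hat\pi$. The cost of
finding it, and the convergence of the anytime search, are separate questions
that we do not address.

\section{Conclusions}
\label{sec:conclusions}

The DESPOT regret bound rests on two elementary facts. The exponential function
lies below its chords, and the weights $C^{-|\sigma|}$ of complete policy trees
sum to at most $2$ when $C\ge e|A||Z|$. One application of Markov's inequality
turns these facts into the required estimates, and the original comparison step
finishes the proof. The same argument gives a somewhat sharper bound and allows
a smaller penalty.

\appendix
\section{Proofs}
\label{sec:proofs}

Dividing all rewards by $M$ scales both sides of every bound, and each
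objective, by the same factor. We therefore assume $M=1$.

\subsection*{Proof of Theorem~\ref{th:estimate}}

We use two lemmas. For a policy $\sigma$ that does not depend on the sample and
a real number $\theta$, define
\[
  Y_\theta(\sigma)
   =\exp\Bigl(K\bigl[\theta\hat V_\sigma-(e^\theta-1)V_\sigma\bigr]\Bigr).
\]

\begin{lemma}\label{lem:moment}
$\E\,Y_\theta(\sigma)\le1$.
\end{lemma}

\begin{proof}
By convexity, $e^{\theta x}\le1+(e^\theta-1)x$ for $x\in[0,1]$. Since
$K\hat V_\sigma$ is a sum of $K$ independent variables in $[0,1]$, each with
mean $V_\sigma$,
\[
  \E\,e^{\theta K\hat V_\sigma}
  \le\bigl(1+(e^\theta-1)V_\sigma\bigr)^K
  \le e^{K(e^\theta-1)V_\sigma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weight}
If $C\ge e|A||Z|$, then
$W_d:=\sum_{\sigma\in\trees_d}C^{-|\sigma|}\le1+1/|Z|\le2$ for all $d\ge0$.
\end{lemma}

\begin{proof}
We have $W_0=1$. A tree in $\trees_{d+1}$ is either a single leaf, or a root
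action together with one tree of $\trees_d$ for each observation. By induction,
\[
  W_{d+1}=1+\frac{|A|}{C}\,W_d^{|Z|}
  \le1+\frac{(1+1/|Z|)^{|Z|}}{e|Z|}
  \le1+\frac1{|Z|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:estimate}]
Completing a tree changes neither side of \eqref{eq:over}, so it suffices to
consider $\sigma\in\trees_D$. This set does not depend on the sample. By the two
lemmas, the sum
\[
  Y=2\,Y_{-h}(\pi)+\sum_{\sigma\in\trees_D}C^{-|\sigma|}\,Y_{\ln(1+\alpha)}(\sigma)
\]
has mean at most $4$. By Markov's inequality, $Y\le4/\tau$ with probability at
least $1-\tau$. All terms of $Y$ are positive, so on this event each of them is
at most $4/\tau$. Taking logarithms,
\begin{align*}
  \ln(1+\alpha)\,\hat V_\sigma-\alpha V_\sigma
     &\le\frac{\ln(4/\tau)+|\sigma|\ln C}{K}
     \qquad\text{for all }\sigma\in\trees_D,\\
  (1-e^{-h})\,V_\pi-h\hat V_\pi
     &\le\frac{\ln(2/\tau)}{K}=\frac{h^2}{2}.
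\end{align*}
In the first line, use $\ln(1+\alpha)\ge\alpha-\alpha^2$ and divide by $\alpha$
to get \eqref{eq:over}. In the second, use
$(1-e^{-h})V_\pi\ge(h-h^2/2)V_\pi\ge hV_\pi-h^2/2$ and divide by $h$ to get
\eqref{eq:under}.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:regret}}

\begin{proof}
We may take $\pi$ to be complete. Let $\pi'$ consist of the nodes of $\pi$ that
lie in $\dtree$, with those at depth $D$ made into leaves. Then
$\pi'\in\Pi_\dtree$ and $|\pi'|\le|\pi|$. Under each sampled scenario, the
history generated by $\pi$ stays in $\dtree$ for $D$ steps, so $\pi$ and $\pi'$
take the same first $D$ actions. The later rewards contribute between $0$ and
$\gamma^D$, and hence $\hat V_{\pi'}\ge\hat V_\pi-\gamma^D$. On the event of
Theorem~\ref{th:estimate},
\[
  V_{\hat\pi}+\frac{\ln(4/\tau)}{\alpha K}
  \ \ge\ J(\hat\pi)\ \ge\ J(\pi')
  \ \ge\ (1-\alpha)\bigl(V_\pi-h-\gamma^D\bigr)-\frac{|\pi|\ln C}{\alpha K}.
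\]
The first inequality is \eqref{eq:over}, the second is the choice of $\hat\pi$,
and the third combines the properties of $\pi'$ with \eqref{eq:under}.
Rearranging gives \eqref{eq:regret}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:original}}

\begin{proof}
If $K\ge3$, then $C=KD|A||Z|\ge e|A||Z|$, and the objective in (b) is
$J/(1+\alpha)$. Divide \eqref{eq:over} and \eqref{eq:regret} by $1+\alpha$.
Parts (a) and (b) follow, because $V\ge V/(1+\alpha)$ for $V\ge0$ and
$\ln(4/\tau)\le\ln(8/\tau)$.

If $K\le2$, then $\alpha(1-\alpha)K\le1/2<\ln(4/\tau)$, that is,
$1-\alpha<\ln(4/\tau)/(\alpha K)$. The right-hand sides in (a) and (b) are then
negative, and both bounds hold trivially.
\end{proof}

\end{document}
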